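# Sharing Knowledge Behind Task-Specific Encoders: The Trade-off Between Samples, Tasks and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A common architecture in Multi-Task Reinforcement Learning gives each task its own input encoder and shares the layers that follow. Existing bounds divide the statistical cost of the shared layers by the number of tasks $T$, but they assume exact empirical risk minimization. We study how much of this benefit can be obtained in a given running time. The encoders are orthogonal maps of $\mathbb R^d$, and the shared function is a random even polynomial with harmonic degrees between $k\ge4$ and $K$. Separate training needs order $d^K$ samples per task. We give an algorithm that spends time $d^{O(D)}$ per sample and uses on average
$$\tilde O\big(d^K/T+d^k/D^{k/2-1}\big)$$
samples per task, for every $D$ between a constant and $d^2$. Thus the $1/T$ gain is attainable in polynomial time, and additional time lowers the cost of an encoder continuously to its parameter count $d^2$. The first term is necessary for all learners. We match the second, up to logarithms, by a lower bound for degree-$D$ polynomials of the labels, which holds even when the shared function is known.

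## 1 Introduction

Multi-Task Learning (MTL) aims to reduce the data needed for each task by learning a common structure once. In Multi-Task Reinforcement Learning (MTRL), the tasks often have different state spaces, so that the structure becomes common only after each state is translated into shared coordinates. D'Eramo et al. (2020) model this by writing the action-value function of task $t$ as $f_t\circ h\circ w_t$, with a private encoder $w_t$, a shared trunk $h$ and a private head $f_t$. In their bound for the regression step of Approximate Value-Iteration (AVI), with $n$ samples per task, the private maps cost $O(1/\sqrt n)$ and the trunk costs $O(1/\sqrt{nT})$. They also transfer a frozen trunk to new tasks in experiments.

This accounting treats an encoder as a few extra parameters. However, the data of two tasks cannot be pooled until their encoders are aligned, and the bound leaves the alignment to an exact minimizer. It does not tell us whether an efficient learner benefits from sharing, or by how much.

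We answer these questions for a generic trunk behind unknown rotations. There are two main results.

1. We give a family of algorithms that trade time for samples (Theorem 1). The fastest runs in polynomial time and divides the cost of the trunk by $T$. The slowest needs only $\tilde O(d^2)$ samples for an encoder.
2. We prove a matching low-degree lower bound along the trade-off (Theorem 2). It allows unlimited computation on the trunk and on all the other tasks, so more tasks do not weaken it.

For trunks of a single degree, the two results show that sharing saves a polynomial factor in samples, while polynomials of logarithmic degree can collect only a polylogarithmic part of that saving. All proofs are in Appendix A.

## 2 Preliminaries

Inputs are uniform on the unit sphere $\mathbb S^{d-1}$, and $\|g\|_s$ is the $L^s$ norm for this measure. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

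Let $\mathcal H_j$ be the space of symmetric traceless tensors of order $j$ on $\mathbb R^d$. Its dimension is $p_j\asymp d^j$. Let $\phi_j(x)$ be the projection of $x^{\otimes j}$ on $\mathcal H_j$, scaled to unit length. The spherical harmonics of degree $j$ are the functions $\langle X,\phi_j(\cdot)\rangle$, and
$$\mathbb E\,\phi_j(x)\phi_j(x)^\top=I/p_j,\qquad \phi_j(Ux)=U^{\otimes j}\phi_j(x)\quad\text{for }U\in O(d).$$

Throughout, $k=2q\ge4$ is even. A tensor $X$ of order $k$ is also read as a $d^q\times d^q$ matrix. We write $X^\circ$ for $X$ with every entry that has a repeated index set to zero.

For a Markov Decision Process (MDP) with discount $\gamma<1$, $Q^\pi$ and $Q^*$ denote the action-value functions of a policy $\pi$ and of an optimal policy.

## 3 Theoretical analysis

### 3.1 Multi-task learning with private encoders

Fix an even $K$ and weights $\omega_2,\omega_4,\dots,\omega_K$ with $\sum_j\omega_j^2=1$ and $\omega_K\ne0$. The trunk is
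$$h(x)=\sum_j\omega_j\langle A_j,\phi_j(x)\rangle,\tag{1}$$
where the $A_j$ are independent standard Gaussian vectors of $\mathcal H_j$. For example, an infinitely wide random ReLU layer has this form after its affine part is removed, its degree is truncated and its variance is normalized.

Task $t$ has an unknown encoder $W_t\in O(d)$, chosen independently of $h$. It produces independent samples
$$y=h(W_tx)+\sigma\xi,\qquad \xi\sim N(0,1).$$
We take $\sigma\ge1$, since a learner can always add noise. The task-averaged risk of estimates $\hat g_1,\dots,\hat g_T$ is
$$\varepsilon_{\rm avg}=\frac1T\sum_{t=1}^T\|\hat g_t-h\circ W_t\|_2^2 .$$
Predicting zero has expected risk $1$.

This regression problem arises already in very simple MDPs. Take states $s\in\mathbb S^{d-1}$, actions $a=\pm1$, rewards $a\,h(W_ts)+\sigma\xi$ and uniform next states. Then
$$Q_t^*(s,a)=a\,h(W_ts)+\gamma\|h\|_1/(1-\gamma),$$
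and multiplying a reward by its action gives a sample $y$. The policies $\pi_t=\operatorname{sign}\hat g_t$ satisfy
$$\frac1T\sum_t\|Q_t^*-Q_t^{\pi_t}\|_\infty\le\frac{2\gamma}{1-\gamma}\sqrt{\varepsilon_{\rm avg}}.$$
Exploration, coverage and error propagation play no role in these MDPs.

### 3.2 Multi-task upper bound

**Theorem 1.** *Fix the weights, $\sigma$, an even $k\ge4$ with $\omega_k\neq0$, and $\epsilon>0$. There is a constant $C$ such that the following holds for all $T\ge1$, $d\ge C$, integers $C\le D\le d^2$, and $W_1,\dots,W_T\in O(d)$. Suppose that each task provides*
$$n\ge C\left(\frac{d^K}{T}+\frac{d^k\log^2d}{D^{k/2-1}}\right)$$
*samples, and that task 1 provides $Cd^k\log d$ more. Then the algorithm of Section 4 returns a trunk $\hat h$ and encoders $\hat W_t\in O(d)$ such that the estimates $\hat g_t=\hat h\circ\hat W_t$ have $\mathbb E\,\varepsilon_{\rm avg}\le\epsilon$. It uses $nT\,d^{O(D)}$ arithmetic operations.*

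**Remarks.** The extra samples of task 1 add $\tilde O(d^K/T)$ to the average. For constant $D$ they are absorbed in $n$, and the algorithm runs in polynomial time. In particular, whenever $\omega_4\ne0$, a polynomial-time learner needs only $\tilde O(d^K/T+d^4)$ samples from each task, however large $K$ is. At $D=d^2$, the average is $\tilde O(d^K/T+d^2)$, which is the number of parameters per task.

### 3.3 Multi-task lower bound

We now give the learner the trunk $h$. This is at least as informative as any number of other tasks. A new task has inputs $x_1,\dots,x_n$ and a test input $x_0$, and we compare two laws for its labels.

- *Related:* $y_i=h(Wx_i)+\sigma\xi_i$, with $W$ Haar distributed on $O(d)$.
- *Unrelated:* $y_i=h'(x_i)+\sigma\xi_i$, with $h'$ an independent copy of $h$.

A *degree-$D$ statistic* is a polynomial $F$ of degree at most $D$ in $y_1,\dots,y_n$. Its coefficients may be arbitrary functions of $h$, of $x_0,\dots,x_n$ and of independent randomness. They may therefore depend on the data of all other tasks.

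Let $\eta=d^{-1/2}\log d$, and let $\mathcal G$ be the event that $|\langle x_i,x_j\rangle|\le\eta$ for all $i\ne j$. For $n\le d^k$, it has probability $1-o(1)$.

**Theorem 2.** *Suppose that $\omega_j=0$ for all $j<k$. There is $C=C(K)$ such that the following holds for $\sigma\ge C$, $d\ge C$ and $1\le D\le d^2/\log^{k+1}d$. If*
$$1\le n<n_*:=\left\lfloor\frac{d^k}{D^{k/2-1}\log^{2k}d}\right\rfloor,$$
*then every degree-$D$ statistic $F$ with $\mathbb E_{\rm unr}F^2<\infty$ satisfies*
$$\big|\mathbb E_{\rm rel}[F1_{\mathcal G}]-\mathbb E_{\rm unr}[F1_{\mathcal G}]\big|\le\sqrt{\frac n{n_*}\,\mathbb E_{\rm unr}F^2},\tag{2}$$
$$\mathbb E_{\rm rel}\big(F-h(Wx_0)\big)^2\ge\Pr(\mathcal G)-C\sqrt{\frac n{n_*}\,\mathbb E_{\rm unr}F^2}.\tag{3}$$

**Remarks.** Let $n=o(n_*)$. By (2), no degree-$D$ statistic can tell whether the new task shares the trunk. By (3), a degree-$D$ predictor whose risk stays bounded on unrelated tasks has risk $1-o(1)$ on related ones, which is no better than predicting zero.

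The other term of Theorem 1 is necessary regardless of computation.

**Lemma 3.** *Every learner that sees $N$ samples in total has $\mathbb E\,\varepsilon_{\rm avg}\ge\omega_K^2(1-N/p_K)$, even if it knows the encoders.*

**Final remarks.** Let $k$ be the lowest degree in (1). If the tasks have $n$ samples on average, then at least half of them have at most $2n$, and Theorem 2 can be applied to each of these. By Lemma 3 with $T=1$, separate training needs order $d^K$ samples for small $\epsilon$. In the sense of Theorems 1 and 2, and up to logarithms, sharing therefore divides the sample size by
$$\min\big\{T,\ d^{K-k}D^{k/2-1}\big\},\qquad D\le d^2 .$$

### 3.4 Discussion

The trunk is priced by its highest degree, and that price is divided among the tasks. Each encoder is priced by the lowest degree, and that price is lowered only by computation. For a quartic trunk and many tasks, time $d^{O(D)}$ buys a factor of about $D$ in samples. The factor $d^2$ suggested by counting parameters is reached at a cost comparable to searching $O(d)$ exhaustively.

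The results have three limitations.

- Theorem 2 is unconditional for polynomials, but reading degree as the logarithm of running time is a heuristic (Hopkins, 2018; Kunisky et al., 2019). We do not claim a lower bound against all algorithms.
- The lower bound needs a sufficiently large constant noise level and no quadratic component. The upper bound needs neither.
- The trunk is random and the encoders are orthogonal. Structured trunks may be easier to align.

## 4 Aligning representations

Write $A=A_k$. A batch of $b$ samples from a task with encoder $W$ gives the tensor
$$B=\frac{p_k}{\omega_kb}\sum_{i=1}^by_i\phi_k(x_i),\qquad\mathbb E[B\mid h]=(W^\top)^{\otimes k}A.\tag{4}$$
When $b\ll d^k$, this tensor is almost entirely noise. We reduce the effect of the noise by searching for many copies of $W$ at once.

A *site* is a copy of $\mathbb R^d\otimes\mathbb R^d$, with a left and a right factor. An encoder corresponds to the unit vector $w=d^{-1/2}\sum_{ij}W_{ij}\,e_i\otimes e_j$. We take $q$ *registers* of $D$ sites each. Let $\mathcal V\subset(\mathbb R^d\otimes\mathbb R^d)^{\otimes qD}$ consist of the vectors that satisfy two conditions in every register:

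1. They are invariant under permutations of the sites.
2. Under permutations of the left factors alone, they have components only in irreducible representations of $S_D$ whose Young diagram has first row of length at most $22d$.

The second condition is vacuous for $D\le22d$. For larger $D$, it excludes vectors that resemble powers of a low-rank matrix. Its projection is central in the group algebra, so it commutes with the projection for the first condition. Let $P$ be the orthogonal projection on $\mathcal V$.

For tensors $X,Y$ of order $k$, let $X\boxtimes Y$ act on the first sites of the $q$ registers, by the matrix $X$ on their left factors and by $Y$ on their right factors. Define
$$M(X,Y)=k!\,d^{-q}\,P(X\boxtimes Y)P.$$
This matrix is symmetric when $X$ and $Y$ are symmetric tensors. For a small $\delta>0$ and a large constant $C_1$, put
$$L=\left\lceil\frac{(kD+1)\log d}{\delta}\right\rceil,\qquad r=\left\lceil\frac{C_1\log d}{\delta^2}\right\rceil,\qquad b=\left\lceil\frac{C_1d^k}{\delta D^q}\right\rceil.$$

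**Reference.** Compute (4) from the extra samples of task 1, and set $\hat A=B^\circ$.

**Alignment.** For each task, start from $\varrho_0=P$ and iterate
$$\varrho_{l+1}=\frac1r\sum_{i=1}^rM(\hat A,B_{l,i})\,\varrho_l\,M(\hat A,B_{l,i}),\qquad 0\le l<L,\tag{5}$$
where each $B_{l,i}$ comes from a fresh batch of size $b$. Average $\varrho_l/\operatorname{tr}\varrho_l$ over $l<L$, and take the partial trace down to the first site. Let $u$ be a top unit eigenvector of the result. Return the orthogonal matrix $\hat W_t$ closest to $\sqrt d\,u$.

**Pooling.** Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $K$ on the sphere. Return $\hat h$, the average of $y\,\mathcal K(\hat W_tx,\cdot)$ over $\lceil n/2\rceil$ fresh samples from every task.

## 5 Related works

The statistical benefit of a shared representation was established by Baxter (2000) and Maurer et al. (2016), and refined by Tripuraneni et al. (2020). Ben-David and Schuller (2003) studied tasks related by input transformations. D'Eramo et al. (2020) combined private encoders with AVI. These guarantees concern exact minimizers. Efficient algorithms are known when the shared map comes first and no alignment is needed (Tripuraneni et al., 2021; Collins et al., 2024), and Cai et al. (2026) give sharp rates for shared subspaces. Latourelle-Vigeant and Misiakiewicz (2026) study computational trade-offs for multi-index models, where the link function sees a low-dimensional projection. Our trunk depends on all $d$ coordinates. To our knowledge, neither an efficient algorithm nor a time–sample trade-off was known in this case.

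Our alignment problem is a noisy orthogonal form of the isomorphism of polynomials (Patarin, 1996). Its counterpart for permutations is correlated graph matching (Barak et al., 2019).

The curve $d^2(d^2/D)^{k/2-1}$ is that of tensor PCA in dimension $d^2$ (Raghavendra et al., 2017; Bhattiprolu et al., 2017). We take the idea of lifting to a symmetric power from the Kikuchi hierarchy of Wein et al. (2019) and the bosonic algorithm of Hastings (2020). Their analyses rely on independent noise entries. Our tensor $A\otimes B$ is a Kronecker product, and $B$ is built from few samples. The restriction on Young diagrams and the iteration (5) address these two differences.

The closest lower bounds are those of Kunisky et al. (2024), who analyze orthogonally invariant tensor problems through their invariant polynomials. Our character estimate plays the role of their count of invariants. Monomials that repeat a sample require a separate argument.

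## 6 Conclusion

For a generic trunk behind orthogonal encoders, the cost of the trunk can be divided among the tasks in polynomial time. The cost of an encoder is set by the available computation, at $d^k/D^{k/2-1}$ samples up to logarithms, and in the low-degree sense no number of other tasks reduces it. Odd degrees, nonlinear encoders and the exact threshold in the presence of a quadratic component remain open.

## A Proofs

The constants $C,c>0$ may change from line to line, and $d$ is large. In A.2 they depend only on $K$, $\omega_k$ and $\sigma$. In A.3 they depend only on $K$.

### A.1 Known results

**(F1)** (Beckner, 1992.) A polynomial $g$ of degree at most $K$ on the sphere has $\|g\|_s\le(s-1)^{K/2}\|g\|_2$ for $s\ge2$.

**(F2)** (Tropp, 2016.) Independent centered symmetric $N\times N$ matrices satisfy
$$\mathbb E\Big\|\sum X_i\Big\|\le C\sqrt{\log 2N}\,\Big\|\sum\mathbb EX_i^2\Big\|^{1/2}+C\log(2N)\,\big(\mathbb E\max\|X_i\|^2\big)^{1/2}.$$

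**(F3)** (Haagerup and Thorbjørnsen, 1999; Pisier, 2014.) Let $Z_i$ be independent $N\times N$ matrices with independent standard Gaussian entries, and let $Y_i$ be fixed $N'\times N'$ matrices. Then
$$\mathbb E\Big\|\sum Y_i\otimes Z_i\Big\|\le C\big(\sqrt N+\sqrt{\log2N'}\big)\max\Big\{\Big\|\sum Y_i^\top Y_i\Big\|,\Big\|\sum Y_iY_i^\top\Big\|\Big\}^{1/2}.$$
The real case follows from the complex one by taking real parts.

**(F4)** (Okounkov and Vershik, 1996; Fulton, 1997.) Let $S_D$ act on $(\mathbb R^d)^{\otimes D}$, and let $S_{D-1}$ fix the first factor.

- The component of diagram $\lambda$ restricts to $S_{D-1}$-components with diagrams $\mu\subset\lambda$.
- On the $S_{D-1}$-component of diagram $\mu$, the eigenvalues of $J=\sum_{s=2}^D(1\,s)$ are contents of boxes that can be added to $\mu$ within $d$ rows. They lie in $[1-d,\mu_1]$.
- The dimension of the $\lambda$-component is the number of words in $[d]^D$ with RSK shape $\lambda$. For these words, $\lambda_1$ is the length of the longest weakly increasing subsequence.

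**(F5)** (Meckes, 2019, Chapters 3 and 5.) For Haar $U\in O(d)$, every $\ell\ge1$ and $u>0$,
$$\Pr\big(|\operatorname{tr}U^\ell|\ge3+\ell u\big)\le2e^{-cu^2}.$$
Indeed, on each component of $O(d)$ the explicit eigenvalue density gives $|\mathbb E\operatorname{tr}U^\ell|\le3$, and concentration applies to the $\ell\sqrt d$-Lipschitz function $\operatorname{tr}U^\ell$.

**(F6)** (Maurer, 2003.) The mean of $r$ independent copies of $\zeta\ge0$ is below $(1-\delta)\mathbb E\zeta$ with probability at most $\exp(-r\delta^2(\mathbb E\zeta)^2/(2\mathbb E\zeta^2))$.

By Jensen's inequality, orthogonally projecting a standard Gaussian vector does not increase the moments of any seminorm. A symmetric tensor supported on distinct indices is traceless. Hence $A$ and $A^\circ$ are both orthogonal projections of a tensor with independent standard Gaussian entries. Their matrix norms have mean at most $2d^{q/2}$, and are at most $3d^{q/2}$ with probability $1-o(1)$.

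### A.2 Upper bound

Let $E_i$, $i\in[d]^k$, be the standard basis of the tensors of order $k$.

**Lemma 4.** *For every tensor $X$ of order $k$ and every unit vector $\psi\in\mathcal V$,*
$$\sum_i\|P(X\boxtimes E_i)\psi\|^2\le(23d/D)^q\,\|X\|^2.$$

*Proof.* Put $\chi=(X\boxtimes I)\psi$. We may replace $P$ by the larger projection that symmetrizes the sites of each register. The vectors $(I\boxtimes E_i)\chi$ are already symmetric in sites $2,\dots,D$. On such vectors, the symmetrizer of one register equals
$$\frac1D\Big(I+\sum_{s=2}^D(1\,s)_{\rm left}\otimes(1\,s)_{\rm right}\Big).$$
Let $e_{ab}$ be the matrix units on the first right factor of that register. Then
$$\sum_{a,b}e_{ba}e_{ab}=dI,\qquad\sum_{a,b}e_{ba}\,(1\,s)_{\rm right}\,e_{ab}=I.$$
The sum in the lemma is therefore at most
$$D^{-q}\Big\langle\chi,\prod_{j=1}^q(d+J_j)\chi\Big\rangle,$$
where $J_j$ is the operator $J$ on the left factors of register $j$.

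Under permutations of the left factors $2,\dots,D$ of any register, $\psi$ has only components with $\mu_1\le22d$, by (F4). The same holds for $\chi$, because $X\boxtimes I$ commutes with these permutations. On this subspace, the commuting operators $d+J_j$ have eigenvalues in $[1,23d]$. Finally, $\|\chi\|\le\|X\|$. ∎

Let $w$ be the vector of the identity encoder. Let $\Lambda$ be the projection $(ww^\top)^{\otimes q}$ on the first sites of the registers, and put $\mathcal N=P\Lambda P$. Then $0\preceq\mathcal N\preceq I$.

**Lemma 5.** *For $D\le d^2$, we have $\|\mathcal N\|\ge1-o(1)$ and*
$$\mathbb E\|M(A^\circ,A)-\mathcal N\|\le C\min\{D,\sqrt d\}^{-1/2}.$$

*Proof.* *The norm of $\mathcal N$.* Let $\Omega=w^{\otimes qD}$. Since $\Lambda\succeq\Omega\Omega^\top$, we have $\|\mathcal N\|\ge\|P\Omega\|^2$. The vector $\Omega$ is symmetric, and its marginal on the left factors is proportional to the identity. By (F4), $\|P\Omega\|^{2/q}$ is the probability that a uniform word in $[d]^D$ has no weakly increasing subsequence longer than $s=22d$. The complementary probability is at most
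$$\binom Ds\binom{s+d-1}{s}d^{-s}\le\Big(\frac{4eD}{sd}\Big)^s\le2^{-22d}.$$

*The mean.* For $\pi\in S_k$, put $T_\pi=\sum_iE_i\boxtimes E_{\pi(i)}$, where $\pi$ permutes the $k$ positions of $i$. Then $k!\,\mathbb E[A^\circ\boxtimes A]$ equals $\sum_\pi T_\pi$ with the terms that have a repeated index removed. For each $\pi$, the removed part has at most $k^2d^{k-1}$ unit entries as a matrix on $q$ sites. Its norm is thus at most $kd^{q-1/2}$.

We have $T_{\rm id}=d^q\Lambda$. There are two kinds of other terms.

Suppose that $\pi$ keeps only $s<q$ of the $q$ row positions among the row positions. After reordering factors, $T_\pi$ is a tensor product of identities, $s$ copies of the vector $\sum_ae_a\otimes e_a$, and $s$ copies of its transpose. Hence $\|T_\pi\|\le d^{q-1}$.

Otherwise $T_\pi=d^qu_\alpha u_\beta^\top$ for some $\alpha,\beta\in S_q$, not both the identity. Here $u_\beta$ is the unit vector that pairs the left factor in register $j$ with the right factor in register $\beta(j)$. Transposing if necessary, assume $\beta(j)\ne j$ for some $j$. The marginal of $u_\beta$ on the site of register $j$ is then $I/d^2$.

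Let $\Pi_s$ be the projection on $u_\beta$, placed on site $s$ of register $j$ and on the first sites of the other registers. The Schmidt decomposition gives $\|\Pi_s\Pi_{s'}\|\le d^{-2}$ for $s\ne s'$, so $\|\sum_s\Pi_s\|\le1+D/d^2$. For a unit vector $\psi\in\mathcal V$, symmetry gives
$$\|\Pi_1\psi\|^2=\frac1D\sum_s\|\Pi_s\psi\|^2\le\frac1D+\frac1{d^2}\le\frac2D.$$
Thus $\|PT_\pi P\|\le d^q\sqrt{2/D}$. Altogether,
$$\|\mathbb EM(A^\circ,A)-\mathcal N\|\le C(D^{-1/2}+d^{-1/2}).$$

*The fluctuation.* Let $A'$ be an independent copy of $A$. The tensors $A_\pm=(A\pm A')/\sqrt2$ are also independent copies of $A$, and
$$M(A^\circ,A)-M(A'^\circ,A')=M(A_+^\circ,A_-)+M(A_-^\circ,A_+).$$
By Jensen's inequality,
$$\mathbb E\|M(A^\circ,A)-\mathbb EM(A^\circ,A)\|\le2\,\mathbb E\|M(A^\circ,Z)\|,$$
where $Z$ is independent of $A$ and has independent standard Gaussian entries.

Let $D_0=\min\{D,\lfloor\sqrt d\rfloor\}$. A subscript $s$ will mean that an operator uses site $s$ of the first register in place of site 1. By symmetry,
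$$P(A^\circ\boxtimes Z)P=\frac1{D_0}P\sum_{s\le D_0}(A^\circ\boxtimes Z)_s\,P.$$
Write $Z=\sum_{a,b}e_{ab}\otimes Z_{ab}$ with independent blocks of size $d^{q-1}$. The sum over $s$ equals $\sum_{a,b}Y_{ab}\otimes Z_{ab}$, where $Y_{ab}=\sum_{s\le D_0}A^\circ_s\otimes(e_{ab})_s$. We have
$$\sum_{a,b}Y_{ab}^\top Y_{ab}=\sum_{a,b}Y_{ab}Y_{ab}^\top=d\sum_s(A_s^\circ)^2\otimes I+\sum_{s\ne s'}A_s^\circ A_{s'}^\circ\otimes(s\,s')_{\rm right}.$$
The norm of this operator is at most $2dD_0\|A^\circ\|^2$. The matrices $Y_{ab}$ have size at most $d^{2D_0+q}$, whose logarithm is $O(d^{q-1})$. By (F3),
$$\mathbb E\|M(A^\circ,Z)\|\le\frac C{d^qD_0}\,d^{(q-1)/2}\sqrt{dD_0}\;\mathbb E\|A^\circ\|\le\frac C{\sqrt{D_0}}.\qquad∎$$

Since the law of $h$ is rotation invariant, we may replace $h$ by $h\circ W_1$ and $W_t$ by $W_1^\top W_t$. From now on $W_1=I$. Define
$$\Delta_t=d^{-1/2}\min_\pm\|\hat W_t\pm W_t\|_F\le2.$$

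**Lemma 6.** *Fix $0<\delta<1/20$. Suppose that $d$ and $D\le d^2$ exceed a sufficiently large constant $C_\delta$, and that the reference uses $n_0=\lceil C_\delta d^k\log d\rceil$ samples. Then each task has $\Delta_t^2\le160\delta$ with probability at least $1-2\delta$.*

*Proof.* The projection $P$ commutes with a simultaneous rotation of all right factors. The alignment step is therefore equivariant under rotations of the inputs, and we may assume $W_t=I$.

*Moments of a batch.* Condition on $h$ with $\|h\|_2\le2$, which holds with probability $1-o(1)$. By (F1), $\mathbb Ey^8\le C$. For a tensor $X$, let $g=\langle X,\phi_k\rangle$, so that $\|g\|_2^2\le\|X\|_F^2/p_k$. By (F1) and the independence of the noise,
$$\mathbb E(yg)^4\le C\|g\|_2^4,\qquad\operatorname{Var}(yg)\ge\|g\|_2^2.$$
For a batch of any size $b$, it follows that
$$\operatorname{Cov}(B)\preceq\frac{Cd^k}bI,\qquad\mathbb E\|\mathcal LB\|^4\le C\big(\mathbb E\|\mathcal LB\|^2\big)^2\tag{6}$$
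for every linear map $\mathcal L$ into a Euclidean space. For scalar $\mathcal L$, the second bound follows by expanding the fourth central moment of an average. Minkowski's inequality extends it to vectors.

*The reference.* The mat$\hat A-A^\circ$ is a sum of $n_0$ independent centered symmetric matrices $X_i$. The covariance bound gives $\|\sum\mathbb EX_i^2\|\le Cd^{k+q}/n_0$. Also $\|X_i\|\le Cd^k(|y_i|+1)/n_0$, and $\mathbb E\max y_i^2\le Cn_0^{1/4}$. By (F2),
$$\mathbb E\|\hat A-A^\circ\|\le\big(CC_\delta^{-1/2}+o(1)\big)\,d^{q/2}.$$
Put $\bar M=M(\hat A,A)$. Lemma 5 and Markov's inequality show that, with probability at least $1-\delta$ over the trunk and the reference,
$$\|h\|_2\le2,\qquad\|\hat A\|\le4d^{q/2},\qquad\|\bar M-\mathcal N\|\le\delta.$$
Fix such a trunk and reference.

*The iteration.* A fresh matrix $M=M(\hat A,B)$ has mean $\bar M$. By (6) and Lemma 4, for $C_1$ large enough,
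$$\mathbb E(M-\bar M)^2\preceq\frac C{d^k}\cdot\frac{d^k}b\cdot\Big(\frac{23d}D\Big)^qd^q\,I\preceq\delta I.$$
Hence $\mathbb EM^2\preceq\mathcal N+4\delta I$.

Put $\nu_l=\operatorname{tr}(\mathcal N\varrho_l)/\operatorname{tr}\varrho_l$, with $\nu_l=0$ if $\varrho_l=0$. The process $\operatorname{tr}\varrho_l\big/\prod_{l'<l}(\nu_{l'}+4\delta)$ is a nonnegative supermartingale that starts at $\dim\mathcal V\le d^{kD}$. With probability at least $1-1/d$, therefore,
$$\operatorname{tr}\varrho_L\le d^{kD+1}\prod_{l<L}(\nu_l+4\delta).\tag{7}$$

Let $v\in\mathcal V$ be a top unit eigenvector of $\bar M$. Its eigenvalue is at least $1-2\delta$. Given $\varrho_l$, the number $v^\top\varrho_{l+1}v$ is the mean of $r$ independent copies of $\zeta=\|\varrho_l^{1/2}Mv\|^2$. Jensen's inequality and (6) give
$$\mathbb E\zeta\ge(1-2\delta)^2\,v^\top\varrho_lv,\qquad\mathbb E\zeta^2\le C(\mathbb E\zeta)^2.$$
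By (F6) and a union bound over $l$, with probability at least $1-1/d$,
$$\operatorname{tr}\varrho_L\ge v^\top\varrho_Lv\ge(1-5\delta)^L.\tag{8}$$
Combine (7) and (8), take $L$-th roots, and use the inequality of arithmetic and geometric means. This gives
$$\frac1L\sum_{l<L}\nu_l\ge(1-5\delta)e^{-\delta}-4\delta\ge1-10\delta.$$

*Rounding.* The one-site matrix $S$ computed by the algorithm is positive semidefinite and has trace one. The last inequality implies $w^\top Sw\ge1-10\delta$. Its top eigenvalue is thus at least $1-10\delta$, and its other eigenvalues sum to at most $10\delta$. Hence $\langle u,w\rangle^2\ge1-20\delta$, and $\min_\pm\|u\pm w\|^2\le40\delta$. Passing to the nearest orthogonal matrix at most doubles the distance. ∎

*Proof of Theorem 1.* Let $A_j^\flat$ be the $d\times d^{j-1}$ flattening of $A_j$. Changing one tensor factor at a time shows that, for all $U,V\in O(d)$,
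$$\|h\circ U-h\circ V\|_2^2\le H\,\frac{\|U-V\|_F^2}d,\qquad H=\sum_j\frac{\omega_j^2j^2d\,\|A_j^\flat\|^2}{p_j}.$$
Every $j$ is at least 2, so $\mathbb E\|A_j^\flat\|^4\le Cd^{2(j-1)}$ and $\mathbb EH^2\le C$.

Put $g_t=h\circ W_t\hat W_t^\top$. Since $h$ is even, Lemma 6 and the Cauchy–Schwarz inequality give
$$\mathbb E\|g_t-h\|_2^2\le\mathbb E[H\Delta_t^2]\le C\sqrt\delta.$$

Condition on $h$ and on the estimated encoders. In the pooling step, $z=\hat W_tx$ is uniform and $\mathbb E[y\mid z]=g_t(z)$. Thus $\hat h$ has mean $\bar g=T^{-1}\sum_tg_t$. As $\mathcal K(z,z)\le Cd^K$, its variance is at most $Cd^K(\|h\|_2^2+\sigma^2)/(nT)$. Finally,
$$\varepsilon_{\rm avg}=\frac1T\sum_t\|\hat h-g_t\|_2^2\le\|\hat h-\bar g\|_2^2+\frac1T\sum_t\|g_t-h\|_2^2.$$
Hence $\mathbb E\,\varepsilon_{\rm avg}\le Cd^K/(nT)+C\sqrt\delta$. Choose $\delta$ small in terms of $\epsilon$, and then the constant of the theorem large.

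Alignment uses $Lrb=O(d^kD^{1-q}\log^2d)$ samples per task, because $D^q\le d^k$. Its matrices have size at most $d^{kD}$. The projection $P$ is computed from character sums over $S_D$, which has $D!\le d^{2D}$ elements. The rounding step needs only fixed accuracy. This gives the running time. ∎

### A.3 Lower bounds

Put $\Phi(x)=(\omega_j\phi_j(x))_j$, so that $h$ is the inner product of $\Phi$ with a standard Gaussian vector. Let $R(U)$ be the orthogonal representation with $\Phi(Ux)=R(U)\Phi(x)$, and let
$$\Sigma=\mathbb E\,\Phi\Phi^\top=\bigoplus_j\frac{\omega_j^2}{p_j}I,\qquad\kappa(\langle x,x'\rangle)=\langle\Phi(x),\Phi(x')\rangle.$$
Laplace's formula for Gegenbauer polynomials states that
$$\kappa(u)=\sum_j\omega_j^2\,\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,z_1\big)^j,$$
with $z$ uniform on $\mathbb S^{d-2}$. The base has modulus at most one. Under the assumptions of Theorem 2, therefore,
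$$\kappa(1)=1,\qquad|\kappa(u)|\le C(|u|^k+d^{-q}).\tag{9}$$

Write $\Gamma^U_{ij}=\kappa(\langle x_i,Ux_j\rangle)$, $\Gamma=\Gamma^I$ and $\theta_i=h(Wx_i)$. Given the inputs and $W$, the vector $\theta$ is Gaussian with covariance $\Gamma$. Define its Wick monomials, and their averages over the encoder, by
$$e^{\langle t,\theta\rangle-t^\top\Gamma t/2}=\sum_\alpha\frac{t^\alpha}{\alpha!}\,{:}\theta^\alpha{:},\qquad v_\alpha=\mathbb E_W\,{:}\theta^\alpha{:}.$$
Let $\mathcal G_\alpha$ be the event $\mathcal G$ restricted to the inputs in the support of $\alpha$. Put
$$s_\alpha=\mathbb E\big[1_{\mathcal G_\alpha}v_\alpha^2\big]/\alpha!\,.$$

**Lemma 7.** *Under the assumptions of Theorem 2, with $n_*$ inputs and $1\le m\le D+1$,*
$$\sum_{|\alpha|=m}s_\alpha\le C^m.$$

*Proof.* *Separating single and repeated indices.* For a matrix $G$, let $\pi_\alpha(G)$ be the coefficient of $t^\alpha$ in $\prod_i(Gt)_i^{\alpha_i}$. Put
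$$V_\alpha(W)=\operatorname{Sym}\bigotimes_i\Phi(Wx_i)^{\otimes\alpha_i}.$$
The Wiener chaos isometry and the expansion of the symmetrizer give
$$\mathbb E_hv_\alpha^2=m!\,\|\mathbb E_WV_\alpha(W)\|^2,\qquad\frac{m!}{\alpha!}\langle V_\alpha(W),V_\alpha(W')\rangle=\pi_\alpha\big(\Gamma^{W^\top W'}\big).$$

Split $\alpha=\alpha'+\alpha''$, where $\alpha'$ contains the entries equal to one, and let $m'=|\alpha'|$. We have $V_\alpha=\operatorname{Sym}(V_{\alpha'}\otimes V_{\alpha''})$, and symmetrization is a contraction. Hence, for Haar $U$,
$$\frac{\mathbb E_hv_\alpha^2}{\alpha!}\le\binom m{m'}\,\mathbb E_U\big[\pi_{\alpha'}(\Gamma^U)\,\pi_{\alpha''}(\Gamma^U)\big].$$
The right side is a positive multiple of a squared norm, so we may enlarge $\mathcal G_\alpha$ to $\mathcal G_{\alpha''}$. Given $U$, the two factors depend on disjoint sets of inputs. Thus
$$s_\alpha\le\binom m{m'}\,\mathbb E_U\Big[\big|\mathbb E_x\pi_{\alpha'}(\Gamma^U)\big|\cdot\mathbb E_x\big[1_{\mathcal G_{\alpha''}}|\pi_{\alpha''}(\Gamma^U)|\big]\Big].\tag{10}$$

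We bound both factors in terms of
$$\tau=\max\Big\{1,\ \sup_{\ell\ge1}\frac{|\operatorname{tr}U^\ell|}{\ell^2\sqrt m}\Big\}.$$
By (F5), $\Pr(\tau>3+u)\le2\sum_{\ell\ge1}e^{-c\ell^2mu^2}$. Therefore
$$\mathbb E\,\tau^{2Km}\le C^m.\tag{11}$$
Put $\rho=n_*/d^k$. The assumptions imply
$$\rho\le1,\qquad m\le d^2,\qquad\rho m^q\le Cm,\qquad n_*\eta^{2k}\le1/D,\qquad m\eta^k\le2/\log d.\tag{12}$$

*Single indices.* Here $\pi_{\alpha'}$ is a permanent. Taking expectations along each cycle gives
$$\mathbb E_x\pi_{\alpha'}(\Gamma^U)=\sum_{\pi\in S_{m'}}\ \prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}\big[(\Sigma R(U))^{|o|}\big].$$
The character $\chi_j$ of $\mathcal H_j$ is the difference of the characters of $\operatorname{Sym}^j\mathbb R^d$ and $\operatorname{Sym}^{j-2}\mathbb R^d$. It is a polynomial of degree at most $j$ in $\operatorname{tr}U,\dots,\operatorname{tr}U^j$, with coefficients independent of $d$. Hence $|\chi_j(U^\ell)|\le C(\ell^2\sqrt m\,\tau)^j$. By (12),
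$$n_*^\ell\,\big|\operatorname{tr}[(\Sigma R(U))^\ell]\big|\le C\sum_{j=k}^K(C\rho\,d^{k-j})^\ell(\ell^2\sqrt m\,\tau)^j\le m\,(C\tau^K)^\ell.$$
There are at most $n_*^{m'}/m'!$ choices of $\alpha'$. Moreover,
$$\sum_{\pi\in S_{m'}}m^{\#\text{cycles}(\pi)}=m(m+1)\cdots(m+m'-1).$$
For each $m'\le m$, it follows that
$$\sum_{|\alpha'|=m'}\big|\mathbb E_x\pi_{\alpha'}(\Gamma^U)\big|\le\binom{m+m'-1}{m'}(C\tau^K)^{m'}\le(C\tau^K)^m.\tag{13}$$

*Repeated indices.* Write $a=\alpha''$. Let $I$ be its support and $s=|I|\le m/2$. On $\mathcal G_a$, equations (9) and (12) and Gershgorin's theorem give $\|\Gamma_{I\times I}\|\le2$. Since $R(U)$ is orthogonal, the matrix $G=\Gamma^U_{I\times I}$ also has norm at most 2.

Apply Cauchy's coefficient estimate on the torus $|t_i|=\sqrt{a_i}$. Put $\zeta_i=|(Gt)_i|^2/a_i$, so that $\sum_ia_i\zeta_i\le4m$. Because $a_i\ge2$,
$$\zeta_i^{a_i/2}\le\min(\zeta_i,1)\,e^{a_i\zeta_i/2}.$$
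Consequently,
$$|\pi_a(\Gamma^U)|\le\sup_t\prod_{i\in I}\zeta_i^{a_i/2}\le e^{2m}\sup_t\prod_{i\in I}\min(\zeta_i,1).\tag{14}$$

Call $i\in I$ *typical* if
$$\big|\langle x_i,Ux_i\rangle-\operatorname{tr}U/d\big|\le\eta\qquad\text{and}\qquad|\langle x_i,Ux_j\rangle|\le\eta\ \text{ for all }j\in I\setminus\{i\}.$$
By (9), at every point of the torus, a typical index has
$$\zeta_i\le\beta:=C\tau^{2k}\big((m/d^2)^k+m^2\eta^{2k}\big).$$
We have $\beta\ge d^{-k}$, and (12) gives $n_*\beta\le C\tau^{2k}m$. If $N$ indices are not typical, then (14) is at most $e^{2m}\beta^sd^{kN}$.

We claim that $\mathbb E_xd^{kN}\le2$ for every $U$. By concentration on the sphere, each inequality in the definition of a typical index fails with probability at most $\epsilon_d=2e^{-c\log^2d}$. The off-diagonal estimate holds conditionally on either of its two inputs.

Join distinct $i,j\in I$ when $|\langle x_i,Ux_j\rangle|>\eta$ or $|\langle x_j,Ux_i\rangle|>\eta$. Removing leaves one at a time shows that a fixed forest with $e$ edges is present with probability at most $(2\epsilon_d)^e$. If $N\ge u$, then either at least $u/2$ of the independent diagonal conditions fail, or at least $u/2$ vertices are not isolated. In the second case, the graph contains a forest with at least $u/4$ edges. A union bound gives
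$$\Pr(N\ge u)\le2(2s^2\epsilon_d)^{u/4}.$$
The claim follows, since $s\le d^2$ and $\epsilon_d$ decays faster than every power of $d$.

There are at most $n_*^s/s!$ supports of size $s$. Each carries at most $2^m$ multi-indices of degree at most $m$. Therefore
$$\sum_{\alpha''}\mathbb E_x\big[1_{\mathcal G_{\alpha''}}|\pi_{\alpha''}(\Gamma^U)|\big]\le2^{m+1}e^{2m}\sum_{s\le m/2}\frac{(C\tau^{2k}m)^s}{s!}\le(C\tau^k)^m.\tag{15}$$
Insert (13) and (15) into (10), sum over $m'$, and apply (11). ∎

*Proof of Theorem 2.* The numbers $s_\alpha$ are nonnegative and do not change when the inputs are relabeled. For $1\le s\le n_*$ and $n<n_*$,
$$\binom ns\le\frac n{n_*}\binom{n_*}s,\qquad\binom n{s-1}\le\frac s{n_*}\binom{n_*}s.$$
From now on $\alpha$ is supported on $\{1,\dots,n\}$. Grouping multi-indices by the size of their support, Lemma 7 gives, for $m\le D$,
$$\sum_{|\alpha|=m}s_\alpha\le\frac n{n_*}C^m\quad(m\ge1),\qquad\sum_{|\alpha|=m}s_{\alpha+e_0}\le\frac{m+1}{n_*}C^{m+1}\quad(m\ge0).\tag{16}$$

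Condition on $h$, on the inputs and on the independent randomness. Under the unrelated law, $y$ is centered Gaussian with covariance $\Gamma+\sigma^2I$. Expand
$$F=\sum_{|\alpha|\le D}F_\alpha\,{:}y^\alpha{:}$$
in the Wick monomials for this covariance. Since $\Gamma+\sigma^2I\succeq\sigma^2I$, the chaos isometry gives
$$\mathbb E\sum_\alpha\alpha!\,\sigma^{2|\alpha|}F_\alpha^2\le\mathbb E_{\rm unr}F^2.\tag{17}$$

Under the unrelated law, the conditional mean of ${:}y^\alpha{:}$ is zero for $\alpha\ne0$. Under the related law, averaging over the noise turns ${:}y^\alpha{:}$ into ${:}\theta^\alpha{:}$, as the generating functions show. Its conditional mean is therefore $v_\alpha$. By the Cauchy–Schwarz inequality, (16) and (17), the square of the left side of (2) is at most
$$\mathbb E_{\rm unr}F^2\cdot\frac n{n_*}\sum_{m=1}^D(C/\sigma^2)^m.$$
This proves (2) when $\sigma^2\ge2C$.

For (3), use the Wick product rule
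$$z_\alpha:=\mathbb E_W\big[\theta_0\,{:}\theta^\alpha{:}\big]=v_{\alpha+e_0}+\sum_{i=1}^n\alpha_i\Gamma_{0i}\,v_{\alpha-e_i}.$$
The Cauchy–Schwarz inequality with weights $\alpha_i$ gives
$$\sum_{|\alpha|=m}\frac1{\alpha!}\Big(\sum_i\alpha_i\Gamma_{0i}v_{\alpha-e_i}\Big)^2\le m\Big(\sum_{i=1}^n\Gamma_{0i}^2\Big)\sum_{|\alpha|=m-1}\frac{v_\alpha^2}{\alpha!}.$$
The last sum does not depend on $x_0$. For all values of the other inputs,
$$\mathbb E_{x_0}\sum_i\Gamma_{0i}^2=n\sum_j\frac{\omega_j^4}{p_j}\le\frac{Cn}{n_*}.$$
Together with (16), and for $\sigma$ large enough, this yields
$$\mathbb E\Big[1_{\mathcal G}\sum_{|\alpha|\le D}\frac{z_\alpha^2}{\alpha!\,\sigma^{2|\alpha|}}\Big]\le\frac{Cn}{n_*}\sum_{m\ge0}(m+1)(C/\sigma^2)^m\le\frac{Cn}{n_*}.$$
By (17) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E_{\rm rel}[1_{\mathcal G}F\theta_0]\big|\le C\sqrt{\frac n{n_*}\,\mathbb E_{\rm unr}F^2}.$$
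Finally, $\mathbb E[1_{\mathcal G}\theta_0^2]=\Pr(\mathcal G)$ and $(F-\theta_0)^2\ge1_{\mathcal G}(\theta_0^2-2F\theta_0)$. This proves (3). ∎

*Proof of Lemma 3.* Reveal the encoders and the noiseless labels. These determine only the projection of the Gaussian coefficient vector on the span of the $N$ observed features $\Phi(W_tx)$. If $\Pi$ is that projection, the posterior covariance is $I-\Pi$. The posterior risk on every task is therefore at least
$$\operatorname{tr}\big(\Sigma(I-\Pi)\big)\ge\frac{\omega_K^2}{p_K}\,(p_K-N).\qquad∎$$
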